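\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb N}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathbb D}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\PP}{\mathcal P}
\newcommand{\T}{\mathcal T}
\newcommand{\F}{\mathcal F}
\newcommand{\law}{\mathcal L}
\newcommand{\ind}[1]{\mathbf 1_{#1}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\proj}{\operatorname{proj}}
\renewcommand{\epsilon}{\varepsilon}

\title{Measurable Universality and Prescribed Times\\ in Skorokhod Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
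\maketitle

\begin{abstract}
We consider optimal Skorokhod embedding problems whose cost depends on the stopping time alone. With Borel costs, these problems represent every parametrized Borel minimization problem along one continuous family of targets. Their value can fail to be Borel for a cost that is zero on a $G_\delta$ set of times and one elsewhere.

The proof rests on a characterization of the nonatomic laws that can be embedded at times in a given Borel set, assumed invariant under a dense group of translations. We also show that a nonatomic target is absolutely continuous exactly when every bounded Borel cost of time has the same value as its lower semicontinuous envelope.
\end{abstract}

\section{Introduction}

This paper concerns optimal Skorokhod embeddings for costs that depend on the time of stopping and on nothing else. We prove that such problems are rich enough to encode every parametrized Borel minimization problem. As a consequence, the best probability with which a law can be embedded during a fixed $G_\delta$ set of times need not be a Borel function of the law.

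The question comes from Toneian \cite{To26}, who proves the corresponding statement for optimal transport and calls it measurable universality. There the parameter is stored in one coordinate of the marginals, and the cost reads it off. For Skorokhod embeddings, \cite{To26} treats lower semicontinuous costs. We ask what happens for Borel costs in the classical setting of Root and Rost, where the cost is a function of time. Such a cost cannot read the stopped position. The target must convey the parameter through the times at which it can be embedded.

Let $B$ be a Brownian motion started at zero. Stopping times may use an independent uniform variable available at time zero. Let $\PP_{2,0}(\R)$ be the space of centered laws with finite variance, with the $2$-Wasserstein topology. An \emph{embedding} of $\mu\in\PP_{2,0}(\R)$ is a stopping time $\tau$ with $B_\tau\sim\mu$ and $\E[\tau]<\infty$, and $\T(\mu)$ is the set of these. A \emph{time cost} is a Borel function $\gamma:\R_+\to[0,\infty]$. Its value is
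\[
 P_\gamma(\mu):=\inf_{\tau\in\T(\mu)}\E[\gamma(\tau)].
\]

\begin{theorem}[Universality of time costs]\label{intro:univ}
Let $P$ and $M$ be nonempty Polish spaces. There are a continuous map $P\ni p\mapsto\mu_p\in\PP_{2,0}(\R)$, a Borel set $S\subseteq\R$ and a Borel map $D:S\to P\times M$ with the following property. Given a Borel function $g:P\times M\to[0,\infty]$, put $\gamma=g\circ D$ on $S$ and $\gamma=\sup g$ elsewhere. Then
\[
 P_\gamma(\mu_p)=\inf_{z\in M}g(p,z),\qquad p\in P,
\]
and either infimum is attained exactly when the other is. Each $\mu_p$ is supported in $[-1,1]$ and vanishes on sets of Hausdorff dimension less than one. The set $S$ has Hausdorff dimension zero.
\end{theorem}

We take $\mu_p$ to live on a Cantor set whose thickness at successive scales records $p$. To each pair $(p,z)$ we attach a set of times that is just large enough for Brownian motion to visit this Cantor set. The times attached to any other parameter are too sparse at infinitely many scales, so no embedding of $\mu_p$ can use them. The proof is in Section~\ref{sec:univ}.

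The next theorem locates the point at which measurability is lost. Write $\gamma_*$ for the lower semicontinuous envelope of $\gamma$.

\begin{theorem}[Measurability of embedding values]\label{intro:meas}
\leavevmode
\begin{enumerate}[(i)]
\item If $\gamma$ is bounded and all sets $\{\gamma<a\}$ are $F_\sigma$, then $P_\gamma$ is Borel. There is a time cost with values in $\{0,1\}$ and a $G_\delta$ zero set for which $P_\gamma$ is not Borel.
\item A nonatomic $\mu\in\PP_{2,0}(\R)$ is absolutely continuous if and only if $P_\gamma(\mu)=P_{\gamma_*}(\mu)$ for every bounded time cost $\gamma$.
\end{enumerate}
\end{theorem}

These are Theorems~\ref{thm:threshold} and~\ref{thm:ac}. By (ii), the value of any bounded time cost is lower semicontinuous on the absolutely continuous laws. The targets in Theorem~\ref{intro:univ} show that full dimension is no substitute for absolute continuity.

Universality requires us to embed a law exactly, using only a very thin set of times. We obtain this from a general criterion. A set $A\subseteq\R^2$ is \emph{polar} if almost surely there is no $t>0$ with $(t,B_t)\in A$.

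\begin{theorem}[Embedding at prescribed times]\label{intro:times}
Let $S\subseteq\R$ be a Borel set that is invariant under a dense group of translations, and let $\mu\in\PP_{2,0}(\R)$ be nonatomic. There is $\tau\in\T(\mu)$ with $\tau\in S$ almost surely if and only if $\mu(C)=0$ for every Borel set $C$ such that $S\times C$ is polar.
\end{theorem}

For example, a nonatomic law can be embedded at a rational time exactly when it is absolutely continuous. Section~\ref{sec:times} contains the proof. It also shows that Theorems~\ref{intro:univ} and~\ref{intro:times} remain true without the auxiliary uniform variable.

Convex and concave time costs lead to the embeddings of Root and Rost \cite{Ro69,Ro76}. Beiglb\"ock, Cox and Huesmann \cite{BCH17} develop the general theory of optimal embeddings. Beiglb\"ock, Nutz and Stebegg \cite{BNS22} prove duality for measurable rewards and a fixed target, but not the existence of optimal embeddings for such rewards. Rost's theorem \cite{Ro71}, applied to $(t,B_t)$, tests whether a given joint law of time and position is attainable. In Theorem~\ref{intro:times} that joint law has to be found. Embedding in a bounded time interval, a different kind of constraint, is studied in \cite{AS11}.

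Several ingredients are borrowed. Polar sets of space-time Brownian motion are described by thermal capacity \cite{Wa78,TW85,KX15}. The combination of minimax and capacitability in Lemma~\ref{lem:local} goes back to Kellerer \cite{Ke84} and is used for embeddings in \cite{BCH17,BNS22}. The iteration in Section~\ref{sec:times} builds on the barycenter splitting of Dubins \cite{Du68} and the potentials of Chacon and Walsh \cite{CW76}. Sets defined by digit restrictions are a standard source of examples \cite{BP17}. The standard tools are stated in the Appendix.

\section{Measurable Universality of Skorokhod Embeddings}\label{sec:univ}

In this section we use Theorem~\ref{intro:times}, whose proof does not depend on what follows here. Fix $P$ and $M$, and regard $P$ as a subspace of $[0,1]^\N$. Let $(f_j)_{j\ge1}$ list the functions $p\mapsto p_i$ and $p\mapsto1-p_i$, each infinitely often. If $q\ne p$, then $f(q)<f(p)$ for some $f$ in the list.

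We begin with the targets. Put $N_0=0$ and $N_j=16^j$ for $j\geq1$. Let $d_p:\R_+\to\R_+$ interpolate linearly between the values
\[
 d_p(0)=0,\qquad d_p(N_j)=4^j\bigl(1+f_j(p)\bigr),\quad j\ge1.
\]
Its slopes lie in $[0,\frac12]$, and $d_p(n)\le8\sqrt n$. For $k\geq0$ define $s_k=s_k(p)$ by $s_k-d_p(s_k)=k$, and put $r_k=2^{-s_k}$. Then $s_0=0$ and $1\le s_{k+1}-s_k\le2$. Let $\mu_p$ be the law of $\sum_{k\ge1}\epsilon_kr_k$, where the $\epsilon_k$ are independent fair signs, and let $C_p$ be its support. We write $C^\epsilon$ for the closed $\epsilon$-neighborhood of a set $C$.

\begin{lemma}\label{lem:targets}
The laws $\mu_p$ are centered, supported in $[-1,1]$ and continuous in $p$. For every integer $n\ge0$ and every interval $I$ of length $2^{-n}$,
\begin{equation}\label{eq:space}
 \mu_p(I)\le4\cdot2^{-n+d_p(n)},\qquad
 \Leb\bigl(C_p^{\,2^{-n}}\bigr)\le10\cdot2^{-d_p(n)}.
\end{equation}
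In particular, $\mu_p$ vanishes on sets of Hausdorff dimension less than one.
\end{lemma}

\begin{proof}
Each $r_k$ is continuous in $p$ and at most $2^{-k}$, which gives the first sentence. Since $r_{l+1}\le r_l/2$, the $2^k$ points $\sum_{l\le k}\epsilon_lr_l$ are at least $2r_k$ apart, and the rest of the series has absolute value at most $r_k$. Thus $\mu_p$ is a sum of $2^k$ measures of mass $2^{-k}$, carried by intervals of length $2r_k$ with disjoint interiors.

Take $k=\lfloor n-d_p(n)\rfloor$. Then $s_k\le n<s_k+2$, so $2^{-n}\le r_k\le4\cdot2^{-n}$. The interval $I$ meets at most two of the $2^k$ intervals, and the $2^{-n}$-neighborhood of each has length at most $10\cdot2^{-n}$. This proves \eqref{eq:space}. As $d_p(n)=o(n)$, for each $\alpha<1$ we have $\mu_p(I)=O(\Leb(I)^\alpha)$ uniformly over intervals, and the last claim follows.
\end{proof}

Next we define the sets of times. The binary digit of $t\in\R$ in position $i\ge1$ is $\lfloor2^it\rfloor\bmod2$. For $j\geq0$, \emph{block $j$} consists of the positions $2N_j<i\le2N_{j+1}$. Put
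\[
 e_j(p):=\lceil d_p(N_j)\rceil+5j,
\]
and call the first $e_{j+1}(p)-e_j(p)$ positions of block $j$ \emph{free for $p$}. This number lies between $0$ and $\frac12(N_{j+1}-N_j)+6$, so the last two positions of a block are never free.

Choose a Borel map $w:P\times M\to\{0,1\}^\N$ such that the codes $(w_j)_{j\geq0}$ of distinct pairs differ in infinitely many places. To obtain one, take a Borel injection and repeat each bit infinitely often. We say that $t$ \emph{follows $(p,z)$ in block $j$} if its last digit in this block is $w_j(p,z)$ and its other digits in the block vanish at all positions that are not free for $p$. Define
\begin{align*}
 F_{p,z}&:=\{t\in[1,2):t\text{ follows }(p,z)\text{ in every block}\},\\
 S_{p,z}&:=\{t\in\R:t\text{ follows }(p,z)\text{ in all but finitely many blocks}\}.
\end{align*}
Then $F_{p,z}$ is compact and $S_{p,z}=F_{p,z}+\D$, where $\D$ is the group of dyadic rationals.

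The sets $S_{p,z}$ are pairwise disjoint by the choice of $w$. Hence the Borel set $\{(p,z,t):t\in S_{p,z}\}$ projects injectively to the time axis. By the Lusin--Souslin theorem \cite[15.1--15.2]{Ke95}, the set $S:=\bigcup_{p,z}S_{p,z}$ is Borel, and so is the map $D:S\to P\times M$ that equals $(p,z)$ on $S_{p,z}$.

\begin{lemma}\label{lem:count}
For each $L\in\N$ there is a constant $K_L$ with the following property. Let $j>L$ and $x\ge0$. Consider the times in $[-L,L]$ that follow, in all blocks from $L$ on, some pair $(q,z)$ with $d_q(N_j)\le x$. They are covered by at most $K_L2^{x+10j^2}$ dyadic intervals of length $4^{-N_j}$. In particular, $S$ has Hausdorff dimension zero.
\end{lemma}

\begin{proof}
We count the choices for the integer part and the first $2N_j$ digits. The integer part and the blocks before $L$ account for $K_L$. The numbers $e_1(q),\dots,e_j(q)$, which determine the free positions, can be chosen in at most $\prod_{i\le j}(4^i+1)\le2^{j^2+2j}$ ways. There are at most $j$ code digits and at most $e_j(q)\le x+5j+1$ free digits. Multiplying gives the bound. For the last claim take $x=2\cdot4^j$, let $j\to\infty$, and then take the union over $L$.
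\end{proof}

The following theorem says that the target forces the parameter $p$ and leaves the choice of $z$ open.

\begin{theorem}\label{thm:decode}
Let $p\in P$.
\begin{enumerate}[(i)]
\item For each $z\in M$ there is $\tau\in\T(\mu_p)$ with $\tau\in S_{p,z}$ almost surely.
\item For each $\tau\in\T(\mu_p)$ we have $D(\tau)\in\{p\}\times M$ almost surely on $\{\tau\in S\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), let $\zeta$ be the law on $F_{p,z}$ under which the free digits are independent and fair. If $N_j\le n\le N_{j+1}$, the number of free positions among the first $2n$ is
\[
 e(n)=\min\bigl\{e_j(p)+2(n-N_j),\ e_{j+1}(p)\bigr\}.
\]
Every interval of length $4^{-n}$ therefore has $\zeta$-measure at most $2\cdot2^{-e(n)}$. The bounds on the slopes of $d_p$ give $e(n)-d_p(n)\ge5j$. By \eqref{eq:space}, the series in Lemma~\ref{lem:nonpolar} for $\mu_p$ and $\zeta$ is at most
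\[
 8\sum_{n\geq0}2^{d_p(n)-e(n)}\le8\sum_{j\geq0}16^{j+1}2^{-5j}<\infty.
\]
So $F_{p,z}\times C$ is not polar when $\mu_p(C)>0$. Since $\mu_p$ is nonatomic and $S_{p,z}$ is invariant under $\D$, Theorem~\ref{intro:times} gives the embedding.

For (ii), fix $f$ in our list, a rational $\eta>0$ and $L\in\N$. Let $A$ be the set of $t\in[1/L,L]$ that follow, in all blocks from $L$ on, some pair $(q,z)$ with $f(q)\le f(p)-\eta$. If $f_j=f$, every such $q$ satisfies $d_q(N_j)\le d_p(N_j)-\eta4^j$. For large $j$ with $f_j=f$, cover $A$ as in Lemma~\ref{lem:count} and apply Lemma~\ref{lem:hit} to each interval. With \eqref{eq:space}, the probability that $B_t\in C_p$ for some $t\in A$ is at most
\[
 K_L2^{d_p(N_j)-\eta4^j+10j^2}\cdot\sqrt{2L}\cdot10\cdot2^{-d_p(N_j)}.
\]
This tends to zero, so $A\times C_p$ is polar. The countably many sets $A$ cover all positive times in $\bigcup_{q\ne p}\bigcup_zS_{q,z}$. An embedding of $\mu_p$ satisfies $B_\tau\in C_p$ almost surely, and $\tau>0$ almost surely because $\mu_p(\{0\})=0$. This proves (ii).
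\end{proof}

\begin{proof}[Proof of Theorem~\ref{intro:univ}]
Put $G(p)=\inf_zg(p,z)$. By Theorem~\ref{thm:decode}(i), every number $g(p,z)$ is the cost of an embedding of $\mu_p$. By (ii), every embedding of $\mu_p$ satisfies $\gamma(\tau)\ge G(p)$ almost surely. Hence $P_\gamma(\mu_p)=G(p)$, and a minimizing $z$ gives an optimal embedding. If there is no minimizing $z$, then $G(p)<\sup g$, and (ii) gives $\gamma(\tau)>G(p)$ almost surely. In that case no embedding is optimal. The remaining claims are in Lemmas~\ref{lem:targets} and~\ref{lem:count}.
\end{proof}

For the consequences we use two facts from \cite[proof of Theorem~5.2]{To26}. Identify an embedding with the joint law $\xi$ of $(B,\tau)$. The set of pairs $(\mu,\xi)$ for which $\xi$ embeds $\mu$ is closed, and $P_\gamma$ is lower semicontinuous whenever $\gamma$ is. Recall that a function $G$ is lower semianalytic if all sets $\{G<a\}$ are analytic.

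\begin{corollary}
Let $P$ be a nonempty Polish space. As $\gamma$ ranges over the time costs, $p\mapsto P_\gamma(\mu_p)$ ranges over exactly the lower semianalytic functions $P\to[0,\infty]$.
\end{corollary}

\begin{proof}
The map $\xi\mapsto\int\gamma(t)\,d\xi$ is Borel, so $\{P_\gamma<a\}$ is the projection of a Borel set. Conversely, let $G$ be lower semianalytic. For rational $a\ge0$ write $\{G<a\}=\proj_P(A_a)$ with $A_a\subseteq P\times\N^\N$ closed. Give $\Q_+$ the discrete topology and take $M=\Q_+\times\N^\N$. Set $g(p,(a,y))=a$ if $(p,y)\in A_a$, and $g=\infty$ otherwise. Then $G=\inf_zg(\cdot,z)$. The laws $\mu_p$ do not depend on $M$, so Theorem~\ref{intro:univ} finishes the proof.
\end{proof}

\begin{theorem}\label{thm:threshold}
If $\gamma$ is bounded and all sets $\{\gamma<a\}$ are $F_\sigma$, then $P_\gamma$ is Borel. There is a $G_\delta$ set $Z\subseteq\R_+$ such that $P_{1-\ind Z}$ is not Borel.
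\end{theorem}

\begin{proof}
In the first case there are closed sets $F_i$ and rationals $a_i>0$ with $\gamma(t)=\inf\{a_i:t\in F_i\}$. The functions
\[
 \gamma_n(t):=\min\bigl(\{\sup\gamma\}\cup\{a_i:i\le n,\ t\in F_i\}\bigr)
\]
are bounded and lower semicontinuous, and they decrease to $\gamma$. By dominated convergence $P_\gamma=\inf_nP_{\gamma_n}$, which is Borel.

For the second claim take $P=M=\{0,1\}^\N$ and a continuous code $w$. Each $e_j$ is then locally constant. Hence $\{(p,z,t):t\in F_{p,z}\}$ is compact and projects homeomorphically onto a compact set of times. Choose a $G_\delta$ set $A\subseteq P\times M$ with non-Borel projection \cite[14.2--14.3]{Ke95}. Then $F_A:=\bigcup_{(p,z)\in A}F_{p,z}$ is $G_\delta$. For $b\in\D$ put $\gamma^b=1-\ind{F_A+b}$ on $\R_+$. Theorem~\ref{thm:decode} gives
\[
 \proj_P(A)=\bigcup_{b\in\D}\{p:P_{\gamma^b}(\mu_p)<1\}.
\]
The union is countable, so at least one $P_{\gamma^b}$ is not Borel.
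\end{proof}

For lower semicontinuous costs, optimal embeddings have a Borel selection \cite[Remark~3.7]{To26}. For Borel time costs this can fail even where the value is constant and attained.

\begin{corollary}
There are a time cost $\gamma$ with values in $\{0,1\}$ and a continuous family $(\mu_p)_{p\in\N^\N}$ such that every $\mu_p$ has an embedding of cost zero, but no Borel map $p\mapsto\xi_p$ selects one for every $p$.
\end{corollary}

\begin{proof}
Let $A\subseteq\N^\N\times\N^\N$ be a closed set with nonempty sections and no Borel uniformization \cite[18.17]{Ke95}. Apply Theorem~\ref{intro:univ} to $g=1-\ind A$. Given a Borel selection, the law under $\xi_p$ of the second coordinate of $D(\tau)$ is Borel in $p$. By Theorem~\ref{thm:decode}(ii), it is concentrated on the section of $A$ at $p$. A Borel set whose sections have positive measure under a Borel kernel has a Borel uniformization \cite[18.7]{Ke95}, a contradiction.
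\end{proof}

\section{Embeddings at Prescribed Times}\label{sec:times}

In this section $S$ is any Borel subset of $\R$ that is invariant under a dense group of translations. Call a measure $\nu$ on $\R$ \emph{admissible} if it is nonatomic and $\nu(C)=0$ whenever $C$ is Borel and $S\times C$ is polar. Every measure that is absolutely continuous with respect to an admissible one is admissible.

We write $\law(X;E)$ for the measure $\P(X\in\cdot\,,E)$, $|\kappa|$ for the mass of a measure $\kappa$, and $u_\kappa(x)=\int|x-y|\,\kappa(dy)$ for its potential. We split the auxiliary uniform variable into a sequence of independent ones and use a fresh one for each random choice.

The first lemma turns a positive hitting probability into a uniform one. It is the only place where the invariance of $S$ is used.

\begin{lemma}\label{lem:zeroone}
Let $m\in\R$, $h>0$ and $J=(m-2h,m+2h)$. Let $C\subseteq[m-h,m+h]$ be Borel with $S\times C$ not polar. For $t\in\R$ and $x\in J$, let $v(t,x)$ be the probability that $t+s\in S$ and $x+B_s\in C$ for some $s>0$ before $x+B$ leaves $J$. Then $v(t,m)\ge\frac23$ for every $t$.
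\end{lemma}

\begin{proof}
Let $k_s(x,y)$ be the transition density of Brownian motion killed on leaving $J$. The Markov property gives
\[
 v(t,x)=\sup_{r>t}\int_Jk_{r-t}(x,y)\,v(r,y)\,dy.
\]
Each integral is continuous in $t<r$, so $v(\cdot,x)$ is lower semicontinuous. It is also invariant under a dense group of translations. Hence it is constant, and we write $v(x)$ for its value.

Let $(\F_r)$ be the augmented Brownian filtration. By the optional section theorem there is a stopping time $T>0$ with $\P(T<\infty)>0$ and $(T,B_T)\in S\times C$ on $\{T<\infty\}$. For some rational $r_0>0$, the event
\[
 E:=\{r_0<T<\infty,\ B_s\in J\text{ for all }s\in[r_0,T]\}
\]
has positive probability. The martingale $Y_r=\P(E\mid\F_r)$ has a continuous version, and $Y_T=1$ on $E$ because $E\in\F_T$. For rational $r\ge r_0$, the Markov property gives $Y_r\le v(B_r)$ almost surely on $\{r<T,\ B_r\in J\}$. Letting $r\uparrow T$ on $E$, we find points $x_n\in J$ with $v(x_n)\to1$ and $\limsup|x_n-m|\le h$.

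Starting from $m$, Brownian motion reaches $x_n$ before leaving $J$ with probability $2h/(2h+|x_n-m|)$. By the strong Markov property,
\[
 v(m)\ge\limsup_n\frac{2h}{2h+|x_n-m|}\,v(x_n)\ge\frac23.\qedhere
\]
\end{proof}

A \emph{start at $m$} consists of a finite random time $\sigma\geq0$ and an independent Brownian motion $X$ with $X_0=m$. A \emph{rule} is a stopping time $\theta$ for the augmented filtration generated by $\sigma$, $X$ and independent randomization. The rule stops at the calendar time $\sigma+\theta$. Suppose that $B$ is at $m$ on an event observed by some stopping time. Conditionally on that event, this time and the subsequent path form a start at $m$. Rules can therefore be concatenated.

The next lemma controls the law of the stopped position as well.

\begin{lemma}\label{lem:local}
Let $\rho$ be an admissible probability measure on $[m-h,m+h]$, and let $(\sigma,X)$ be a start at $m$. Let $H$ be the exit time of $X$ from $J=(m-2h,m+2h)$. There is a rule $\theta\le H$ such that $\sigma+\theta\in S$ on $\{\theta<H\}$ and
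\[
 \law(X_\theta;\theta<H)\le\rho,\qquad\P(\theta<H)\ge\tfrac14.
\]
\end{lemma}

\begin{proof}
For $A\subseteq\R$ consider the random set $R_A=\{X_s:0\le s\le H,\ \sigma+s\in A\}$. For Borel $\psi:\R\to[0,1]$ put
\[
 \Phi(\psi,A):=\int(1-\psi)\,d\rho+\E^*\Bigl[\sup_{R_A}\psi\Bigr],
 \qquad\Gamma(A):=\inf_\psi\Phi(\psi,A).
\]
Here $\E^*$ is outer expectation and the supremum over the empty set is zero. The function $\Phi$ is convex in $\psi$ and increasing in $A$. We proceed in three steps.

First, $\Gamma$ satisfies the hypotheses of Theorem~\ref{thm:choquet}. Let $A_n\uparrow A$, put $\ell=\sup_n\Gamma(A_n)$, and choose $\psi_n$ with $\Phi(\psi_n,A_n)\le\ell+1/n$. By Mazur's lemma in $L^2(\rho)$, there are convex combinations $\bar\psi_n$ of $\psi_n,\psi_{n+1},\dots$ that converge $\rho$-almost everywhere. They satisfy $\Phi(\bar\psi_n,A_n)\le\ell+1/n$. For $\psi=\liminf\bar\psi_n$ we have
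\[
 \sup_{R_A}\psi\le\liminf_n\sup_{R_{A_n}}\bar\psi_n.
\]
Fatou's lemma, applied to measurable covers, gives $\Phi(\psi,A)\le\ell$. Hence $\Gamma(A)=\ell$.

Now let $F_n\downarrow F$ be compact. By inner regularity of $\rho$, it is enough to use upper semicontinuous $\psi$ in the definition of $\Gamma$. For such $\psi$, compactness of $\{s\in[0,H]:\sigma+s\in F_n\}$ gives $\sup_{R_{F_n}}\psi\downarrow\sup_{R_F}\psi$. Dominated convergence then shows that $\Gamma(F_n)\downarrow\Gamma(F)$.

Second, $\Gamma(S)\ge\frac23$. Given $\psi$, put $C_a=\{\psi>a\}\cap[m-h,m+h]$. Then
\[
 \Phi(\psi,S)\ge\int_0^1\bigl(1-\rho(C_a)+\P(R_S\cap C_a\ne\emptyset)\bigr)\,da.
\]
If $\rho(C_a)=0$, the integrand is at least one. Otherwise $S\times C_a$ is not polar, and the integrand is at least $\frac23$ by Lemma~\ref{lem:zeroone}, applied conditionally on $\sigma$. Theorem~\ref{thm:choquet} now gives a compact $F\subseteq S$ with $\Gamma(F)\geq\frac12$.

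Third, consider the rules with values in the random compact set
\[
 K:=\{s\in[0,H]:\sigma+s\in F\}\cup\{H\}.
\]
This constraint reads $\E[1\wedge\operatorname{dist}(\theta,K)]=0$. By Theorem~\ref{thm:BC}, the laws of $X_\theta=X_{\theta\wedge H}$ for these rules form a compact convex set $\mathcal K$ of probability measures on $\bar J$. Let $\psi$ range over the continuous functions $\bar J\to[0,1]$. The mass of the common part of $\lambda\in\mathcal K$ and $\rho$ is
\[
 |\lambda\wedge\rho|=\inf_\psi\Bigl(\int(1-\psi)\,d\rho+\int\psi\,d\lambda\Bigr).
\]
The minimax theorem \cite{Si58} therefore gives
\begin{equation}\label{eq:minimax}
 \max_{\lambda\in\mathcal K}|\lambda\wedge\rho|
 =\inf_\psi\Bigl(\int(1-\psi)\,d\rho+\max_{\lambda\in\mathcal K}\int\psi\,d\lambda\Bigr).
\end{equation}
Given $\psi$, let $C=\{\psi\ge\frac12\}$. Stop at the first $s\le H$ with $\sigma+s\in F$ and $X_s\in C$, or at $H$ if there is none. This rule shows that the bracket in \eqref{eq:minimax} is at least $\frac12\Phi(\ind C,F)\ge\frac14$.

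Let the rule $\theta_0$ have a maximizing law $\lambda$, and put $\kappa=\lambda\wedge\rho$. Stop at $\theta_0$ with probability $\frac{d\kappa}{d\lambda}(X_{\theta_0})$, and otherwise continue until $H$. Since $\kappa$ does not charge the endpoints of $J$, the resulting rule $\theta$ satisfies $\law(X_\theta;\theta<H)=\kappa$.
\end{proof}

We now embed a fixed fraction of a target at times in $S$, while keeping the remaining problem in the same form.

\begin{lemma}\label{lem:step}
Let $\nu$ be an admissible probability measure with mean $m$ and finite variance, and let $(\sigma,X)$ be a start at $m$. There are a rule $\theta$ of finite mean, a partition into events $E_0,\dots,E_N$ observed by time $\theta$, and probability measures $\nu_1,\dots,\nu_N\ll\nu$ with finite variance, such that
\begin{enumerate}[(i)]
\item $\P(E_0)\ge\frac1{16}$, and $\sigma+\theta\in S$ on $E_0$;
\item $X_\theta$ equals the mean of $\nu_j$ on $E_j$, for $j\ge1$;
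\item $\nu=\law(X_\theta;E_0)+\sum_{j\ge1}\P(E_j)\nu_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $I$ be the interior of the convex hull of the support of $\nu$. Then $u_\nu>u_{\delta_m}$ on $I$, and $\nu(I)=1$ because $\nu$ is nonatomic. Choose compact intervals $K,K'\subseteq I$, with $K$ in the interior of $K'$ and $\nu(K)\ge\frac12$. Take $h>0$ so small that $K^{3h}\subseteq K'$ and
\begin{equation}\label{eq:slack}
 u_\nu-u_{\delta_m}\ge3h\quad\text{on }K'.
\end{equation}
Partition $\R$ into finitely many intervals so that those meeting $K'$ have length at most $h$. Let $I_1,\dots,I_N$ be the ones of positive measure. Let $\rho_j$ be the normalized restriction of $\nu$ to $I_j$, let $m_j$ be its mean, and put $\bar\nu=\sum_j\nu(I_j)\delta_{m_j}$. Passing from $\rho_j$ to $\delta_{m_j}$ changes the potential only inside $I_j$. Hence
\begin{equation}\label{eq:coarse}
 u_{\bar\nu}\ge u_{\delta_m}\quad\text{on }\R,\qquad u_{\bar\nu}\ge u_\nu-h\quad\text{on }K'.
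\end{equation}

Toss a fair coin. On tails, do not move. On heads, embed $\bar\nu$. If this ends at a point $m_j$ for which $I_j$ meets $K$, go on with the rule of Lemma~\ref{lem:local} for $\rho_j$. Let $\theta_1$ be the total time used, and let $E_0$ be the event that one of the local rules stops before its exit time. Put
\[
 \kappa:=\law(X_{\theta_1};E_0),\qquad\alpha:=\law(X_{\theta_1};E_0^c).
\]
Then $\kappa\le\nu/2$ and $|\kappa|\ge\frac12\cdot\frac12\cdot\frac14$, and the calendar time is in $S$ on $E_0$.

Each local rule spreads the mass $\nu(I_j)/2$ from $m_j$ over $[m_j-2h,m_j+2h]\subseteq K'$ and preserves its mean. This raises the potential by at most $h\nu(I_j)$ on $K'$, and not at all elsewhere. Using \eqref{eq:slack} and \eqref{eq:coarse}, we obtain
\[
 u_\kappa+u_\alpha\le\tfrac12u_{\delta_m}+\tfrac12u_{\bar\nu}+h\ind{K'}\le u_{\bar\nu}.
\]

Put $\beta=\nu-\kappa$. Let $\nu_j$ be the normalized restriction of $\beta$ to $I_j$, let $b_j\in I_j$ be its mean, and put $\bar\beta=\sum_j\beta(I_j)\delta_{b_j}$. The restriction of $\kappa+\bar\beta$ to $I_j$ has mass $\nu(I_j)$ and barycenter $m_j$. Jensen's inequality gives $u_{\bar\nu}\le u_\kappa+u_{\bar\beta}$, and so $u_\alpha\le u_{\bar\beta}$. The measures $\alpha$ and $\bar\beta$ have the same mass and barycenter. By Lemma~\ref{lem:continue}, we can continue on $E_0^c$ and stop with law $\bar\beta$. Let $\theta$ be the resulting rule and let $E_j=E_0^c\cap\{X_\theta=b_j\}$. Then (i)--(iii) hold.
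\end{proof}

\begin{proof}[Proof of Theorem~\ref{intro:times}]
An embedding of a nonatomic law is almost surely positive. If it takes values in $S$ and $S\times C$ is polar, then $\mu(C)=\P(\tau\in S,\ B_\tau\in C)=0$.

Conversely, let $\mu$ be admissible. We construct increasing stopping times $\tau_n$ of finite mean and increasing events $G_n$, observed by time $\tau_n$, on which $\tau_n\in S$ and $\tau_{n+1}=\tau_n$. The complement of $G_n$ is partitioned into finitely many events $E$, also observed by time $\tau_n$. On each of them, $B_{\tau_n}$ is the mean of a probability measure $\nu_E\ll\mu$, and
\begin{equation}\label{eq:invariant}
 \mu=\law(B_{\tau_n};G_n)+\sum_E\P(E)\nu_E.
\end{equation}
Begin with $\tau_0=0$, $G_0=\emptyset$ and the single measure $\mu$. To pass from $n$ to $n+1$, apply Lemma~\ref{lem:step} to $\nu_E$, conditionally on each $E$, and add the resulting events $E_0$ to $G_n$. This preserves \eqref{eq:invariant} and gives $\P(G_n^c)\le(15/16)^n$.

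The stopping time $\tau=\lim\tau_n$ equals $\tau_n$ on $G_n$. Thus $\tau\in S$ almost surely, and $B_\tau\sim\mu$ by \eqref{eq:invariant}. Finally, Wald's identity, \eqref{eq:invariant} and Jensen's inequality give
\[
 \E[\tau_n]=\E[B_{\tau_n}^2]\le\int x^2\,d\mu.
\]
Hence $\E[\tau]<\infty$.
\end{proof}

\begin{remark}
The embedding can be chosen in the Brownian filtration. As in \cite{BNS22}, an initial piece of the path supplies the randomness. Split $\mu$ at a median as $\frac12(\nu_-+\nu_+)$. The two halves have means $\pm\eta$ for some $\eta>0$. Let $H'$ and $H$ be the exit times of $B$ from $(-\eta/2,\eta/2)$ and $(-\eta,\eta)$. Given $B_H$, the pair $(H',H)$ has a density. Evaluating the conditional distribution function of $H'$, given $(H,B_H)$, at $H'$ therefore produces a uniform variable. It is known at time $H$ and is independent of $(H,B_H)$ and of the later increments. Begin the iteration with $\tau_0=H$ and the measures $\nu_\pm$, and use this variable for all random choices. It follows that Theorem~\ref{intro:univ} also holds when randomization is forbidden.
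\end{remark}

\begin{remark}
For $S=\Q$, the set $S\times C$ is polar exactly when $C$ is Lebesgue null. This gives the example in the introduction. For a singular example, let $\mu$ be the centered middle-thirds Cantor measure, with support $C$ of dimension $\alpha=\log2/\log3$. An invariant Borel set $S$ carries an embedding of $\mu$ if its Hausdorff dimension exceeds $(1-\alpha)/2$, by Frostman's lemma and Lemma~\ref{lem:nonpolar}. It carries none if its dimension is smaller, by Lemma~\ref{lem:hit} and the bound $\Leb(C^\epsilon)=O(\epsilon^{1-\alpha})$.

Atoms cannot simply be allowed in Theorem~\ref{intro:times}. The only embedding of $\frac12(\delta_{-1}+\delta_1)$ is the exit time from $(-1,1)$, which has a density. Yet by Lemma~\ref{lem:nonpolar}, neither $S\times\{1\}$ nor $S\times\{-1\}$ is polar when $S$ is an invariant null set of dimension greater than $\frac12$.
\end{remark}

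\section{Absolutely Continuous Targets}

It remains to prove Theorem~\ref{intro:meas}(ii). We first show that a small error in total variation can be repaired by changing the stopping time on an event of small probability.

\begin{lemma}\label{lem:repair}
Let $\mu\in\PP_{2,0}(\R)$ be nonatomic. Let $\mu_n\in\PP_{2,0}(\R)$ have bounded variances and converge to $\mu$ in total variation. Then $P_\gamma(\mu)\le\liminf_nP_\gamma(\mu_n)$ for every bounded time cost $\gamma$.
\end{lemma}

\begin{proof}
Fix $\sigma_n\in\T(\mu_n)$ and $\epsilon>0$. It suffices to find, for all large $n$, an embedding $\tau\in\T(\mu)$ with $\P(\tau\ne\sigma_n)\le4\epsilon$. The assumptions imply that $u_{\mu_n}\to u_\mu$ locally uniformly.

Let $(a,b)$ be the interior of the convex hull of the support of $\mu$. For $0<b'<b$ and $x<b'$, Doob's inequality gives
\[
 \limsup_n\P\Bigl(\sup_{t\le\sigma_n}B_t\ge b'\Bigr)\le\frac1{b'-x}\int(y-x)^+\,\mu(dy).
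\]
If $b=\infty$, take $x=0$. If $b<\infty$, take $x=2b'-b$, so that the right side is at most $2\mu((x,b])$. In both cases the bound tends to zero as $b'\uparrow b$. The same argument applies at $a$. We can therefore fix $a<a'<0<b'<b$ such that the exit time $H$ from $(a',b')$ satisfies $\P(\sigma_n\ge H)\le\epsilon$ for large $n$.

Use an independent coin to set $\sigma=\sigma_n\wedge H$ with probability $1-\epsilon$ and $\sigma=0$ otherwise. Let $\lambda$ be the law of $B_\sigma$. Outside $(a',b')$ we have $u_\lambda=u_{\delta_0}\le u_\mu$. On $[a',b']$ the difference $u_\mu-u_{\delta_0}$ is bounded away from zero, so there, for large $n$,
\[
 u_\lambda\le(1-\epsilon)u_{\mu_n}+\epsilon u_{\delta_0}\le u_\mu.
\]

Let $E$ be the event that the coin selects $\sigma_n\wedge H$ and that $\sigma_n<H$. The measure $\kappa'=\law(B_\sigma;E)$ is dominated by $\mu_n$ and has mass at least $1-2\epsilon$. Hence $\kappa=\kappa'\wedge\mu$ has mass at least $1-4\epsilon$ for large $n$. On $E$, stop at $\sigma$ with probability $\frac{d\kappa}{d\kappa'}(B_\sigma)$. The remaining paths have law $\lambda-\kappa$ at time $\sigma$, and $u_{\lambda-\kappa}\le u_{\mu-\kappa}$. Lemma~\ref{lem:continue} continues them to the law $\mu-\kappa$ and gives the required $\tau$.
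\end{proof}

\begin{theorem}\label{thm:ac}
A nonatomic $\mu\in\PP_{2,0}(\R)$ is absolutely continuous if and only if $P_\gamma(\mu)=P_{\gamma_*}(\mu)$ for every bounded time cost $\gamma$.
\end{theorem}

\begin{proof}
Suppose that $\mu$ charges a Lebesgue null set $C$, and take $\gamma=\ind{\R_+\setminus\Q}$. Then $\gamma_*=0$. Since $\Q\times C$ is polar, $P_\gamma(\mu)\ge\mu(C)>0$.

Now let $\mu$ be absolutely continuous and $\gamma$ bounded. As $\gamma_*\le\gamma$, we only need to show that $P_\gamma(\mu)\le\E[\gamma_*(\tau)]$ for each $\tau\in\T(\mu)$. Fix a sequence of positive times $t_i$ such that the points $(t_i,\gamma(t_i))$ are dense in the graph of $\gamma$ over $(0,\infty)$. For $c\in(0,1)$ and $t>0$, let $\phi_c(t)$ be the first $t_i$ with
\[
 ct<t_i<t/c,\qquad\gamma(t_i)\le\gamma_*(t)+1-c.
\]
This defines a Borel function $\phi_c$.

Apply the stopping rule $\tau$ to the Brownian motion $(c^{-1/2}B_{ct})_{t\geq0}$ and call the result $\tilde\tau$. Then $c\tilde\tau$ is a stopping time for $B$. So is $\sigma_c:=\phi_c(\tilde\tau)$, which is later than $c\tilde\tau$ and known at that time. We have
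\begin{equation}\label{eq:scaled}
 \E[\sigma_c]\le\E[\tau]/c,\qquad\E[\gamma(\sigma_c)]\le\E[\gamma_*(\tau)]+1-c.
\end{equation}
The law $\mu^c$ of $B_{\sigma_c}$ is that of $\sqrt c\,B_\tau+\sqrt{h_c}\,Z$, where $Z$ is an independent standard normal variable and
\[
 h_c:=\phi_c(\tau)-c\tau\in\bigl(0,(c^{-1}-c)\tau\bigr).
\]
In particular, $\mu^c$ is absolutely continuous.

Let $\psi$ be bounded and Borel, and put
\[
 \omega_\eta(y):=\sup_{0<h\le\eta}\bigl|\E[\psi(y+\sqrt h\,Z)]-\psi(y)\bigr|.
\]
As $\eta\downarrow0$, this tends to zero at every Lebesgue point of $\psi$. Moreover,
\[
 \Bigl|\int\psi\,d\mu^c-\E[\psi(\sqrt c\,B_\tau)]\Bigr|
 \le\E[\omega_\eta(\sqrt c\,B_\tau)]+2\|\psi\|_\infty\P(h_c>\eta).
\]
Since $\mu$ has a density, the law of $\sqrt c\,B_\tau$ tends to $\mu$ in total variation as $c\uparrow1$. Letting first $c\uparrow1$ and then $\eta\downarrow0$ gives $\int\psi\,d\mu^c\to\int\psi\,d\mu$. Thus the densities of $\mu^c$ converge weakly in $L^1(\R)$ to the density of $\mu$.

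By Mazur's lemma, there are finite convex combinations $\mu_n$ of laws $\mu^c$ with $c\ge1-1/n$ that converge to $\mu$ in total variation. Mix the stopping times $\sigma_c$ with the same weights. By \eqref{eq:scaled}, the variances of $\mu_n$ are bounded and $P_\gamma(\mu_n)\le\E[\gamma_*(\tau)]+1/n$. Lemma~\ref{lem:repair} completes the proof.
\end{proof}

\begin{remark}
The cost must be bounded in Theorem~\ref{thm:ac}. Let $\mu$ be standard normal, and let $\gamma$ be zero on $[0,1)$ and infinite elsewhere. Every embedding has mean one, so $P_\gamma(\mu)=\infty$. The embedding $\tau=1$ shows that $P_{\gamma_*}(\mu)=0$.
\end{remark}

\section{Appendix}

\subsection{Stopping times and capacities}

The first statement is the Skorokhod embedding theorem with a general initial law \cite{CW76}, combined with the strong Markov property.

\begin{lemma}\label{lem:continue}
Let $\sigma$ be a stopping time of finite mean, let $E$ be an event observed by time $\sigma$, and put $\alpha=\law(B_\sigma;E)$. Let $\beta$ be a measure with finite second moment, with the same mass and barycenter as $\alpha$, and with $u_\alpha\le u_\beta$. There is a stopping time $\tau\ge\sigma$ of finite mean such that $\tau=\sigma$ on $E^c$ and $\law(B_\tau;E)=\beta$.
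\end{lemma}

\begin{theorem}[Baxter and Chacon \cite{BC77}]\label{thm:BC}
On a filtered probability space satisfying the usual conditions, the randomized stopping times with values in $[0,\infty]$ form a convex set. It is compact for a topology in which $\theta\mapsto\E[Z_\theta]$ is continuous for every bounded measurable process $Z$ whose paths are continuous on $[0,\infty]$.
\end{theorem}

The topology is usually defined by the processes $Z_t=Yf(t)$ with $Y\in L^1$ and $f\in C[0,\infty]$. Their linear span is dense in $L^1(\Omega;C[0,\infty])$, which gives the form above.

\begin{theorem}[Choquet; see {\cite[III.28]{DM78}}]\label{thm:choquet}
Let $\Gamma$ be an increasing real function on the subsets of $\R$. Suppose that it is continuous along increasing sequences of sets and along decreasing sequences of compact sets. Then $\Gamma(A)=\sup\{\Gamma(F):F\subseteq A\text{ compact}\}$ for every Borel set $A$.
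\end{theorem}

\subsection{Hitting estimates}

The two estimates below are standard. We include the short derivations in the form needed above.

\begin{lemma}\label{lem:hit}
For compact $C\subseteq\R$ and $t,\epsilon>0$,
\[
 \P\bigl(B_s\in C\text{ for some }s\in[t,t+\epsilon^2]\bigr)\le t^{-1/2}\Leb(C^\epsilon).
\]
\end{lemma}

\begin{proof}
Apply the strong Markov property at the first visit to $C$ from time $t$ on. If this visit occurs by time $t+\epsilon^2$, then $B_{t+\epsilon^2}\in C^\epsilon$ with conditional probability at least $\frac12$. The density of $B_{t+\epsilon^2}$ is at most $(2\pi t)^{-1/2}$.
\end{proof}

\begin{lemma}\label{lem:nonpolar}
Let $\mu$ be a probability measure on $[-1,1]$, and let $\zeta$ be a probability measure on a compact set $F\subseteq[1,2]$. Let $a_n$ be the largest $\mu$-measure of a closed interval of length $2^{-n}$, and $b_n$ the largest $\zeta$-measure of a closed interval of length $4^{-n}$. If
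\[
 \sum_{n\ge0}2^na_nb_n<\infty,
\]
then $F\times C$ is not polar for any Borel set $C$ with $\mu(C)>0$.
\end{lemma}

\begin{proof}
We may take $C$ compact. If $\Leb(C)>0$, a single time in $F$ suffices. Otherwise, by \cite[Proposition~1.4]{KX15}, it is enough to find a probability measure $\pi$ on $F\times C$ whose time marginal is nonatomic and for which
\[
 \iint|t-s|^{-1/2}e^{-|x-y|^2/(2|t-s|)}\,\pi(ds,dy)\,\pi(dt,dx)<\infty.
\]
Take $\pi=\zeta\otimes\mu(\cdot\mid C)$. Since $a_n\ge2^{-n-1}$, we have $b_n\to0$, so $\zeta$ is nonatomic. If $4^{-n-1}<|t-s|\le4^{-n}$, the integral of the kernel against $\mu(dy)$ is at most $2^{n+2}a_n\sum_{k\ge0}e^{-k^2/2}$. For fixed $t$, the set of such $s$ has $\zeta$-measure at most $2b_n$. Summing over $n$ proves the claim.
\end{proof}

\end{document}
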